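# Budget Management when Campaigns Arrive Online: A Tight 1/ln 4 Ratio for Known, Divisible Traffic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Worst-case guarantees for budget pacing usually assume known campaigns and adversarial users. A large platform often faces the reverse: it can forecast its traffic, but not the campaigns that will compete for it. We determine the optimal worst-case guarantee for this setting.

In our model, impressions are divisible and their supply over time is known. Campaigns arrive adversarially, and each reveals its budget, values and costs on arrival. Values and costs are arbitrary, and spent budget is never refunded. We prove that the optimal competitive ratio is exactly $1/\ln 4\approx0.7213$. A deterministic primal-dual algorithm comes arbitrarily close to this ratio, and no randomised algorithm exceeds it, even with unit costs. The unit-cost case is the fractional version of weighted online request server matching, for which earlier results give only the interval $[1-1/e,\,4/5]$. The positive result extends, with a small loss, to indivisible users drawn independently from accurately forecast distributions, provided that costs are small relative to budgets.

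## 1 INTRODUCTION

A platform that runs sponsored campaigns must decide whether to spend each budget now or save it for better impressions. Saving is risky even when those impressions are certain to appear, since a campaign that does not yet exist may need them too.

Moor et al. [1] combine primal-dual pacing with anticipated budget utilisation, aiming to use predictions without giving up worst-case protection. One of their reasons for wanting this protection is the continual arrival of new campaigns. Their guarantee, however, degrades logarithmically with the ratio of the largest value to the smallest. Such a loss is unavoidable against adversarial users [4, 5]. This leaves a basic question: *how much value must be lost if the traffic is predictable and only the campaigns are not?*

We answer this question exactly for divisible impressions and campaigns that declare their values and costs on arrival. The platform can secure any fraction below $1/\ln4$ of the hindsight optimum, whatever the range of values. No larger fraction can be guaranteed.

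Our algorithm attaches an anticipated return to each piece of a budget. It leaves a piece uncommitted while the remaining traffic can still deliver that return, and spends it early if it can earn twice as much. Our hard instance is driven by a random walk, and new campaigns enter when the walk has fallen by the same factor of two.

The contributions are:

- A deterministic algorithm with ratio at least $1/\ln4-1/(4n)$ for any integer $n\ge1$. It allows arbitrary values, costs and targeting.
- A matching upper bound of $1/\ln4$ for randomised algorithms. It holds with unit costs and values that depend only on the impression, when the range of values is unrestricted.
- An extension of the algorithm to random, indivisible users with small costs and approximate traffic forecasts.

Section 2 discusses earlier work, and Section 3 gives the model and main result. Section 4 develops the algorithm, Section 5 constructs the hard instance, and Section 6 concludes. Proofs are in the Appendix.

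## 2 RELATED WORK

**Adversarial Users.** With known advertisers and small bids, the optimal ratio for AdWords is $1-1/e$ [2, 3]. If value is not proportional to cost, the ratio depends on the set of possible values [4, 5]. Feldman et al. [7] recover $1-1/e$ by allowing free disposal. Other work combines adversarial and stochastic users [14, 15]. Niazadeh and Udwani [10] survey the primal-dual techniques.

**Campaigns Arriving Online.** The closest model is Riedel's weighted online request server matching [6], which is our problem with unit budgets, costs and supplies, and integral decisions. Riedel showed that the best deterministic ratio lies between $1/2$ and $(\sqrt5-1)/2$.

For the fractional unit-cost problem, a ratio of $1-1/e$ follows by exchanging the two sides in [7], since a reservation of a future impression can be discarded. In scheduling with partial job values, each campaign has one value and one time window. For this special case Chin and Fung [8] obtained $1-1/e$ and an upper bound of $4/5$. See Veselý et al. [9] for its integral counterpart, packet scheduling. We know of no better published bounds for our model. In models with cancellations [11–13], requests must be answered on arrival and can be revoked at a price. Our platform decides only when an impression is served.

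**Techniques.** Our geometric discounting of future supply is a form of the exponential weighting in [7]. Our labels use doubling with evenly spread offsets [16], and our tight sets resemble the tight slots of [9]. The uncrossing of dual solutions is due to Topkis [17]. The upper bound hides information among symmetric copies, as in [18], and bounds online algorithms by duality, as in [19]. The new ingredients are the commitment rule of Section 4 and the market of Section 5.

## 3 FORMAL MODEL & PRELIMINARIES

Traffic is a sequence of *slots* $t=1,\dots,T$. Slot $t$ holds $N_t>0$ divisible impressions, and all $N_t$ are known initially. A slot may represent one user segment in one time interval.

Campaign $j\in\{1,\dots,M\}$ arrives just before slot $s_j$. It then reveals a *budget* $B_j>0$ and, for every $t\ge s_j$, a *value* $v_{tj}\ge0$ and a *cost* $c_{tj}>0$ per impression. Zero values express targeting restrictions and end dates. Nothing is known about future campaigns, including their number.

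### 3.1 Offline Setting: Optimal Allocation Problem

Let $a_{tj}\ge0$ be the amount of slot $t\ge s_j$ given to campaign $j$. The hindsight optimum is

$$\mathrm{OPT}=\max\Big\{\sum_{t,j}v_{tj}a_{tj}\;:\;\sum_t c_{tj}a_{tj}\le B_j\ \ \forall j,\quad \sum_j a_{tj}\le N_t\ \ \forall t\Big\}.\tag{1}$$

Unit costs give the relaxation of the allocation problem in [1], with click probabilities absorbed into values. Taking costs equal to values on eligible slots gives AdWords.

### 3.2 Online Setting: The Optimal Ratio

An online algorithm allocates slot $t$ irrevocably, knowing only the campaigns with $s_j\le t$. It is *$r$-competitive* if its expected value is at least $r\cdot\mathrm{OPT}$ on every instance.

**Statement 1 (Main theorem).** *With known, divisible traffic and campaigns that reveal their data on arrival, the supremum of achievable competitive ratios is $1/\ln4$. This holds for deterministic and for randomised algorithms, and for general and for unit costs.*

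*Proof.* Combine Statements 3 and 7. □

Throughout, $n$ is a positive integer and

$$\theta=2^{1/n},\qquad q_k=\theta^{-k},\qquad r_n=\frac1n\sum_{k=1}^nq_k=\frac1{2n(\theta-1)}\ \ge\ \frac1{\ln4}-\frac1{4n}.\tag{2}$$

The inequality is $x/(e^x-1)\ge1-x/2$ at $x=(\ln2)/n$.

## 4 PRIMAL-DUAL ALLOCATION WITH DEFERRED COMMITMENT

### 4.1 Discounted Plans

Let $R_t$ be the unserved supply of slot $t$, initially $N_t$. We split it into $n$ equal *tranches*, and discount values in tranche $k=1,\dots,n$ by the factor $1-q_k$. For a vector $b$ of budgets of the known campaigns, define

$$\Phi(b)=\max_{y\ge0}\Big\{\sum_{t,k,j}(1-q_k)v_{tj}y_{tkj}\;:\;\sum_j y_{tkj}\le\frac{R_t}n\ \ \forall t,k,\quad\sum_{t,k}c_{tj}y_{tkj}\le b_j\ \ \forall j\Big\}.\tag{3}$$

An optimal $y$ is a *plan*. The discounts spread a plan across slots, which limits the damage from future competition.

### 4.2 Anticipated Returns

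Each budget is divided into $n$ *pieces*. A piece $p$ has a remaining size $m_p$ and a fixed *label* $\ell_p$, its anticipated return per unit of budget. Pieces start *free*. To *commit* a set of free pieces is to move their remaining sizes into their owners' *committed budgets* $b_j$, which start at zero. Only committed budgets enter the plan.

For a set $S$ of free pieces, let $b^S$ be the vector that committing $S$ would produce. Its *slack* is

$$\sigma(S)=\Phi(b^S)-\Phi(b)-\sum_{p\in S}\ell_pm_p.\tag{4}$$

**Definition 1.** *The labels are **backed** if $\sigma(S)\ge0$ for every set $S$ of free pieces. A nonempty set with zero slack is **tight**.*

A free piece can also buy impressions outside the plan. If this exhausts it, it is *sold out* and is no longer free. A committed piece is never sold out.

The *current piece* of campaign $j$ is its lowest-indexed piece that is not sold out, and $\ell_j$ denotes that piece's label. If the current piece is free, $j$ is a *bidder*, with paced bid $v_{tj}-2c_{tj}\ell_j$ in slot $t$.

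### 4.3 Linking Plans with Paced Bids

Algorithm 1 follows the plan except where a paced bid exceeds the planned recipient's value. A dummy campaign $0$, with zero value and cost, represents unassigned supply.

> **Algorithm 1: Allocation with Deferred Commitment**
>
> **For** $t=1,\dots,T$:
>
> 1. **For** each campaign $j$ arriving at $t$:
>    - Create free pieces $k=0,\dots,n-1$ of size $B_j/n$ and label $L_j\theta^k$. Choose $L_j$ as large as possible with the labels backed.
>    - Commit a tight set containing a piece of $j$.
> 2. **While** $R_t>0$, run a *phase*:
>    - Compute a plan $y$ for $b$. Put $z_{kj}=y_{tkj}/R_t$ and $z_{k0}=1/n-\sum_{j\ge1}z_{kj}$.
>    - Let $\beta$ be the highest paced bid and $i^*$ its bidder. If no bid is positive, put $\beta=0$.
>    - Serve the slot continuously in the fixed shares $z_{kj}$. Share $z_{kj}$ goes to $i^*$ if $v_{tj}<\beta$, and otherwise to $j$. In both cases deduct its planned cost from $b_j$. The purchases of $i^*$ as a bidder are paid from its current piece.
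>    - Stop when $R_t=0$, when that piece is sold out, or when continuing would leave the labels unbacked. If only the last condition holds, commit a tight set.

The algorithm is well defined. At an arrival, $L_j=0$ keeps the labels backed because $\Phi$ is monotone, and the largest feasible $L_j$ makes some set containing a piece of $j$ tight. Hence every campaign always has a current piece. Slacks vary continuously during a phase, so the last stopping condition also yields a tight set. All spending is deducted from a piece or a committed budget, so budgets are respected.

The dual variables of the budget constraints in (3) act as pacing coefficients. Committing only tight sets keeps them below the labels.

**Statement 2.** *At all times, (3) has optimal dual variables $\lambda$ such that $\lambda_j\le\ell_p$ for every committed piece $p$ of every campaign $j$.*

*Proof.* See Appendix A.1. □

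Thus a campaign either bids for a slot, or has a small pacing coefficient that the plan already takes into account. Both cases give the same dual inequality.

**Statement 3.** *For every $n\ge1$, Algorithm 1 is $r_n$-competitive and uses at most $T+Mn$ phases.*

*Proof.* See Appendix A.1. □

The slack $\sigma$ is submodular, so testing whether labels are backed is a submodular minimisation. Each arrival and each phase needs a one-dimensional search over this test. We do not analyse bit complexity.

### 4.4 Random Users and Imperfect Forecasts

Suppose now that indivisible users arrive independently, and that user $t$ has type $i$ with probability $f_{ti}$. Each campaign reveals its values and costs for all remaining pairs $(t,i)$ on arrival. The campaign sequence is arbitrary, but fixed before the users are drawn.

**Statement 4.** *Suppose the platform knows forecasts with $\hat f_{ti}\le f_{ti}\le(1+\delta)\hat f_{ti}$, and every cost of campaign $j$ is at most $\varepsilon^3B_j$, for known $\delta\ge0$ and $0<\varepsilon\le1/3$. Then a randomised integral algorithm earns, in expectation, at least $(1-3\varepsilon)(1+\delta)^{-2}r_n$ times the expected hindsight optimum.*

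*Proof.* See Appendix A.1. □

## 5 EVALUATION: A MATCHING UPPER BOUND

We now compare Algorithm 1 with all online algorithms. Every cost in this section equals one.

### 5.1 Scenario Trees

A *scenario tree* consists of fixed slots, a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, and a finite list of possible campaigns. Campaign $j$ is present on an event in $\mathcal F_{s_j}$. We put $B_j=0$ when it is absent.

**Definition 2.** *A **cover** consists of nonnegative martingales $\lambda_j(t)$ and nonnegative $\mathcal F_t$-measurable prices $\gamma_t$, such that $\lambda_j(t)+\gamma_t\ge v_{tj}$ whenever $j$ has arrived. Its cost is*

$$C=\mathbb E\Big[\sum_jB_j\lambda_j(T)+\sum_tN_t\gamma_t\Big].$$

**Definition 3.** *A **request schedule** consists of $\mathcal F_t$-measurable amounts $x_{tj}\ge0$, zero unless $j$ has arrived, such that $\sum_jx_{tj}\le N_t$ and*

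$$\mathbb E\Big[\sum_{s\ge t}x_{sj}\,\Big|\,\mathcal F_t\Big]\le B_j\quad\text{whenever }x_{tj}>0.\tag{5}$$

*Its value is $V=\mathbb E\sum_{t,j}v_{tj}x_{tj}$.*

Condition (5) ignores past spending, so a schedule may exceed a budget. Nevertheless, hindsight can nearly match its value when each slot is shared by copies of a campaign with a common past and independent futures.

**Statement 5.** *If a scenario tree has a cover of cost $C$ and a request schedule of value $V>0$, then no randomised online algorithm has competitive ratio above $C/V$ on unit-cost instances.*

*Proof.* See Appendix A.2. □

### 5.2 The Hard Market

Fix $n\ge2$ and $K\ge n$. A walk $X$ on the integers starts at level $K$. Each step goes up with probability $1/(1+\theta)$ and down otherwise. The walk drifts downwards and $\theta^X$ is a martingale. Hence, for $a\le h\le b$ with $a<b$,

$$\Pr[\text{from }h\text{, reach }b\text{ before }a]=\frac{\theta^h-\theta^a}{\theta^b-\theta^a}.\tag{6}$$

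We describe the market for the infinite walk. Appendix A.2 truncates it and fixes all slots in advance.

**Batches.** A step from $h$ to $h-1$ *opens* a batch of $\theta^{-h}$ impressions, each worth $\theta^h$. Every batch therefore has total value one. The batch *closes*, and must be allocated, when the walk first returns to its level $h$.

The *low* of a batch is the minimum of the walk since it opened. The batch is *deep* if its low is at most $h-n$. There is one open batch at each level above the walk, up to the walk's running maximum. Higher batches opened earlier, so their lows are no larger.

**Campaigns.** A campaign born at some step targets exactly the batches open after that step. It is *active* until the maximum and minimum of the walk since its birth differ by $n$. It then *exits*, upwards or downwards according to the direction of the last step.

A downward step to level $m$ is a *record* if it strictly lowers the low of a batch of level at least $m+n$. The levels of all such batches form an interval $[m+n,b]$, and we call the record $(m,b)$. Define

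$$G_{m,b}(h)=\sum_{h'=h}^{b}\theta^{-h'}\,\frac{\theta^h-\theta^{m-1}}{\theta^{h'}-\theta^{m-1}},\qquad Q(m,b)=G_{m,b}(m+n).\tag{7}$$

At a record, after removing campaigns that exit, we create one campaign whose budget raises the total active budget to $Q(m,b)$. There are no other births. Budgets here are initial budgets, so the market does not depend on any algorithm's decisions.

**Requests.** There are two kinds.

- **(D)** Suppose the walk reaches a level $h$ above $j$'s birth level for the first time since that birth, and $j$ remains active. Then $j$ requests $\eta B_j$ from the closing batch. Here $\eta=(\theta-1)/(\theta-\tfrac12)$ is the probability of reaching $h-n$ before $h+1$.
- **(U)** Suppose that after a record $(m,b)$ the walk reaches $m+n$ before $m-1$. The campaigns that were active after the record form a *cohort*. For each $h\in[m+n,b]$ reached before $m-1$, the cohort requests the whole batch that closes on the first such visit. Its members share it in proportion to their budgets.

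**Statement 6.** *Every birth has nonnegative budget, and campaigns request only batches that they target. The requests satisfy the supply constraints and (5). Every deep batch that closes is requested in full under (U).*

*Proof.* See Appendix A.2. □

When the walk reaches level $0$, a final campaign arrives and requests all open batches. For large $n$ and $K$, the cover given by $\theta^X$ costs about $2K$, whereas the requests are worth about $4K\ln2$.

**Statement 7.** *No randomised online algorithm has competitive ratio above $1/\ln4$. This holds with unit costs, even when all campaigns targeting a slot value it equally. It also holds for integral allocation with unit supplies and budgets.*

*Proof.* See Appendix A.2. □

### 5.3 Discussion

Predictable traffic removes the logarithmic dependence on the range of values, but unpredictable campaigns still cost about 28% in the worst case. The last part of Statement 7 gives the same upper bound for randomised algorithms in Riedel's original problem.

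The hard market uses an unbounded range of values, and a campaign's value varies between slots. Better ratios may be possible in narrower models, such as the one in [8]. The algorithm, in turn, assumes that campaigns do not later withdraw or change their declared data.

## 6 CONCLUSIONS

For known, divisible traffic and campaigns that declare their data on arrival, the optimal competitive ratio is $1/\ln4$. It is approached by keeping anticipated returns backed by the remaining traffic and committing budget only when that constraint becomes tight. We leave open whether randomised integral algorithms attain this ratio with unit budgets, and what the optimal ratio is for stationary traffic with time-invariant values.

## REFERENCES

[1] D. Moor, P. Berglund, H. Karlbom, Z. Dai, K. Kretschman, and M. Lalmas, "Optimising budget management via primal-dual approximation with constrained polynomial weights update," 2025.

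[2] N. Buchbinder, K. Jain, and J. Naor, "Online primal-dual algorithms for maximizing ad-auctions revenue," *ESA*, 2007.

[3] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani, "AdWords and generalized online matching," *Journal of the ACM*, 2007.

[4] M. Ball and M. Queyranne, "Toward robust revenue management: Competitive analysis of online booking," *Operations Research*, 2009.

[5] W. Ma and D. Simchi-Levi, "Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios," arXiv:1905.04770.

[6] M. Riedel, "Online request server matching," *Theoretical Computer Science*, 2001.

[7] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál, "Online ad assignment with free disposal," *WINE*, 2009.

[8] F. Y. L. Chin and S. P. Y. Fung, "Online scheduling with partial job values: Does timesharing or randomization help?" *Algorithmica*, vol. 37, pp. 149–164, 2003.

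[9] P. Veselý, M. Chrobak, Ł. Jeż, and J. Sgall, "A φ-competitive algorithm for scheduling packets with deadlines," arXiv:1807.07177.

[10] R. Niazadeh and R. Udwani, "Modern primal-dual frameworks for prior-free online resource allocation," arXiv:2606.15501.

[11] M. Babaioff, J. Hartline, and R. Kleinberg, "Selling ad campaigns: Online algorithms with cancellations," *EC*, 2009.

[12] F. Constantin, J. Feldman, S. Muthukrishnan, and M. Pál, "An online mechanism for ad slot reservations with cancellations," *SODA*, 2009.

[13] F. Ekbatani, Y. Feng, and R. Niazadeh, "Online resource allocation with cancellations," arXiv:2210.11570.

[14] H. Esfandiari, N. Korula, and V. Mirrokni, "Online allocation with traffic spikes: Mixing adversarial and stochastic models," arXiv:1711.05764.

[15] S. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," arXiv:2011.10124.

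[16] M. Chrobak and C. Kenyon-Mathieu, "Competitiveness via doubling," *SIGACT News*, 2006.

[17] D. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, 1978.

[18] R. Karp, U. Vazirani, and V. Vazirani, "An optimal algorithm for on-line bipartite matching," *STOC*, 1990.

[19] Y. Azar, I. R. Cohen, and A. Roytman, "Online lower bounds via duality," arXiv:1604.01697.

## A APPENDIX

### A.1 Proofs for the Algorithm

For $\lambda\ge0$, let

$$P_t(a;\lambda)=\max\Big\{0,\ \max_j\,(av_{tj}-c_{tj}\lambda_j)\Big\}.$$

By linear programming duality, $\Phi(b)=\min_{\lambda\ge0}D_b(\lambda)$, where

$$D_b(\lambda)=\sum_jb_j\lambda_j+\sum_{t,k}\frac{R_t}nP_t(1-q_k;\lambda).$$

If $\lambda$ is optimal at the start of a phase, complementary slackness gives

$$z_{kj}>0\ \Longrightarrow\ P_t(1-q_k;\lambda)=(1-q_k)v_{tj}-c_{tj}\lambda_j.\tag{8}$$

This includes the dummy campaign, for which the right side is zero.

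**Proof of Statement 2.** We check the three ways in which the state changes.

*Arrival.* The new campaign has $b_j=0$ and no committed piece. Extending $\lambda$ by $\lambda_j=\max_tv_{tj}/c_{tj}$ preserves optimality.

*Service.* After $\Delta$ impressions are served, the rest of the plan is feasible for the updated budgets and supply. Its objective has fallen by $\Delta\sum_{k,j}z_{kj}(1-q_k)v_{tj}$. The dual objective has fallen by

$$\Delta\sum_{k,j}z_{kj}\big(c_{tj}\lambda_j+P_t(1-q_k;\lambda)\big).$$

These amounts are equal by (8). Hence the remaining plan and $\lambda$ both stay optimal.

*Commitment.* Let $S$ be tight and let $\lambda'$ minimise $D_{b^S}$. For a piece $p\in S$ owned by $j$,

$$m_p\lambda'_j\ \le\ \Phi(b^S)-\Phi(b^{S\setminus\{p\}})\ \le\ m_p\ell_p.$$

The first inequality evaluates the dual for $b^{S\setminus\{p\}}$ at $\lambda'$. The second is $\sigma(S\setminus\{p\})\ge0=\sigma(S)$. Free pieces have positive size, so $\lambda'_j\le\ell_p$.

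Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. The value of $P_t(a;\cdot)$ at $\lambda\wedge\lambda'$ is the larger of its values at $\lambda$ and $\lambda'$. Its value at $\lambda\vee\lambda'$ is at most the smaller. Since $b^S\ge b$, it follows that

$$D_{b^S}(\lambda\wedge\lambda')+D_b(\lambda\vee\lambda')\le D_{b^S}(\lambda')+D_b(\lambda).$$

As $\lambda$ minimises $D_b$, the vector $\lambda\wedge\lambda'$ minimises $D_{b^S}$. It satisfies the bounds for both the old and the newly committed pieces. □

The same uncrossing shows that $\sigma$ is submodular. Given optimal duals for $S$ and $S'$, use their minimum for $S\cup S'$ and their maximum for $S\cap S'$.

**Proof of Statement 3.** Each phase finishes a slot or removes at least one free piece. This bounds the number of phases.

*Accounting.* When a piece $p$ is committed, credit its owner with $\ell_pm_p$. When a free piece makes a purchase, credit its owner with $2\ell_p$ per unit of budget spent. For each impression served in a phase, credit the slot with

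$$g=\sum_{k,i}z_{ki}\big[q_kv_{ti}+(\beta-v_{ti})_+\big],$$

where $i$ ranges over the known campaigns and the dummy.

We claim that the value earned so far plus $\Phi(b)$ always equals the total credit. Committing a tight set preserves this equality by (4). During service, consider one unit of the share $z_{ki}$. It earns $\max\{v_{ti},\beta\}$ plus any credit to the bidder. By the proof of Statement 2, it lowers $\Phi(b)$ by $(1-q_k)v_{ti}$. The net change is its contribution to $g$ plus the bidder's credit, which proves the claim.

At the end $\Phi=0$. Write $B_j\alpha_j$ for the total credit of campaign $j$ and $N_t\gamma_t$ for that of slot $t$. These are nonnegative, and the algorithm earns

$$\mathrm{ALG}=\sum_jB_j\alpha_j+\sum_tN_t\gamma_t.\tag{9}$$

*Campaign credits.* The labels are still backed at the end, so any remaining free piece has label zero. Thus every piece earns at least its label per unit of initial size, and sold-out pieces earn twice their label. If the final current piece of $j$ has index $h$, then $\theta^n=2$ gives

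$$\alpha_j\ge\frac{L_j}n\Big(\sum_{k<h}2\theta^k+\sum_{k=h}^{n-1}\theta^k\Big)=\frac{L_j\theta^h}{n(\theta-1)}=2r_nL_j\theta^h.$$

Current labels never decrease. Hence the final credit satisfies $\alpha_j\ge2r_n\ell_j$ for every value that $\ell_j$ takes.

*Slot credits.* We show that in every phase of slot $t$, every known campaign $j$ satisfies

$$g\ge r_n(v_{tj}-2c_{tj}\ell_j).\tag{10}$$

If $j$ is a bidder, then $\beta\ge v_{tj}-2c_{tj}\ell_j$. Each bracket in $g$ is at least $q_k\beta$, so $g\ge r_n\beta$ by (2).

Otherwise the current piece of $j$ is committed. Take $\lambda$ from Statement 2, so that $\lambda_j\le\ell_j$, and abbreviate $P(a)=P_t(a;\lambda)$. Whenever $z_{ki}>0$, (8) gives

$$P(1-q_k)-P(1-q_{k-1})\le(q_{k-1}-q_k)v_{ti}=(\theta-1)q_kv_{ti}.$$

Multiply by $z_{ki}$ and sum, using $\sum_iz_{ki}=1/n$. Since $q_0=1$, $q_n=1/2$ and $P(0)=0$,

$$g\ \ge\ \frac{P(1/2)}{n(\theta-1)}\ =\ 2r_nP(1/2)\ \ge\ r_n(v_{tj}-2c_{tj}\lambda_j).$$

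This proves (10).

*Conclusion.* Every phase has $g+c_{tj}\alpha_j\ge r_nv_{tj}$. Averaging over the slot gives $\gamma_t+c_{tj}\alpha_j\ge r_nv_{tj}$ for all $t\ge s_j$. So $(\alpha,\gamma)/r_n$ is feasible for the dual of (1), and (9) gives $\mathrm{ALG}\ge r_n\mathrm{OPT}$. □

**Proof of Statement 4.** Run Algorithm 1 on slots $(t,i)$ with supplies $\hat f_{ti}$, ordered by $t$ and omitting zero supplies. Its allocations $a_{tij}$ do not depend on the realised users. When user $t$ has type $i$, propose campaign $j$ with probability

$$\frac{(1-\varepsilon)\,a_{tij}}{(1+\delta)\,\hat f_{ti}},$$

and accept the proposal if the budget permits.

The total cost of earlier proposals to $j$ is a sum of independent terms and is independent of the current proposal. Its mean is at most $(1-\varepsilon)B_j$ and its variance is at most $\varepsilon^3B_j^2$. By Chebyshev's inequality, a proposal is rejected with probability at most $\varepsilon^3/(\varepsilon-\varepsilon^3)^2\le2\varepsilon$.

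The expected value is therefore at least $(1-3\varepsilon)(1+\delta)^{-1}r_n\mathrm{OPT}(\hat f)$. The expectation of the hindsight allocation is feasible for supplies $f$, so its value is at most $\mathrm{OPT}(f)\le(1+\delta)\mathrm{OPT}(\hat f)$. □

### A.2 Proofs for the Upper Bound

**Proof of Statement 5.**

*A budget-feasible version of the requests.* Put $Z_{tj}=\mathbb E[\sum_{s>t}x_{sj}\mid\mathcal F_t]$. Working backwards in $t$, set $x^*_{tj}=0$ if $x_{tj}=0$, and otherwise

$$x^*_{tj}=\frac{x_{tj}}{B_j-Z_{tj}}\Big(B_j-\sum_{s>t}x^*_{sj}\Big).$$

By (5), the fraction lies in $(0,1]$. Thus $x^*\ge0$ and $\sum_tx^*_{tj}\le B_j$ in every scenario. Backward induction also gives $\mathbb E[x^*_{tj}\mid\mathcal F_t]=x_{tj}$.

*The instance.* Take a complete $d$-ary tree of depth $T$, with the whole probability space at its root. Each node at depth $t$ independently samples an atom of $\mathcal F_t$, conditional on its parent's atom. Every leaf $\omega$ then carries a scenario with the original distribution.

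For each node $u$ at depth $t\ge1$, create a slot $(t,u)$ with supply $N_td^{-t}$. Order the slots by depth. Their order and supplies are deterministic.

For every leaf $\omega$ and every campaign $j$ present in its scenario, create a campaign $(j,\omega)$ with budget $B_jd^{-T}$. It arrives just before the slots of depth $s_j$. It has value $v_{tj}$ for $(t,u)$ if $u$ lies on the path to $\omega$, and zero otherwise. These data are determined by the samples up to depth $s_j$.

*Online value.* Fix an algorithm's random choices. Its decisions at depth $t$ depend only on the samples up to that depth. For the filtration generated by these samples, the process $\lambda_j(t)$ along any fixed leaf is still a martingale. If $a_t$ is the amount given to $(j,\omega)$ at the depth-$t$ node of its path, then

$$\mathbb E\sum_ta_t\lambda_j(t)=\mathbb E\Big[\lambda_j(T)\sum_ta_t\Big]\le d^{-T}\,\mathbb E[B_j\lambda_j(T)].$$

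Summing the cover inequalities and using the supply constraints gives $\mathbb E[\mathrm{ALG}]\le C$.

*Offline value.* Give $(j,\omega)$ the amount $d^{-T}x^*_{tj}(\omega)$ of the depth-$t$ slot on its path. This respects budgets and has expected value $V$.

For $t<T$, condition on the samples up to depth $t$. The load of $(t,u)$, multiplied by $d^t$, is then an average of $d$ independent bounded variables, one for each child of $u$. Each has mean $\sum_jx_{tj}\le N_t$. The expected overload is therefore $O(d^{-t}d^{-1/2})$. At depth $T$ there is no overload, since $x^*_{Tj}=x_{Tj}$.

Discarding overloads shows that $\mathbb E[\mathrm{OPT}]\ge V-O(d^{-1/2})$, with a constant depending only on the scenario tree. An $r$-competitive algorithm has $r\,\mathbb E[\mathrm{OPT}]\le C$. Now let $d\to\infty$. □

**Proof of Statement 6.** Rewrite (7) as

$$Q(m,b)=\theta^{-m}\sum_{k=n}^{b-m}\theta^{-k}\,\frac{2-\theta^{-1}}{\theta^k-\theta^{-1}}.$$

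This increases when $m$ decreases or $b$ increases. The last fraction is at most $2\theta^{-k}$, so

$$Q(m,b)\le\frac{\theta^{-m}}{2(1-\theta^{-2})}.\tag{11}$$

*Births.* We show by induction that after a record $(m,b)$, all active campaigns have running minimum $m$ and their total budget is $Q(m,b)$. This holds at the first record.

While the walk stays in $[m,m+n-1]$, no campaign exits. There is also no record, because every open batch of level at least $m+n$ already has low at most $m$. There are two ways to leave this interval.

- If the walk reaches $m+n$, all active campaigns exit upwards. The next record starts with none.
- If it reaches $m-1$, that step is a record $(m-1,b')$ with $b'\ge b$. The surviving campaigns have minimum $m-1$ and total budget at most $Q(m,b)\le Q(m-1,b')$.

This completes the induction and shows that births have nonnegative budgets. It also shows that the cohorts are exactly the groups of campaigns that exit upwards.

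*Requests (U).* A member of the cohort of record $(m,b)$ has seen no level $h\ge m+n$ between its birth and that record. So the batches of levels in $[m+n,b]$ were open at its birth, and it targets them.

The cohort requests such a batch only if the batch closes with low $m$. Conversely, suppose a deep batch closes with low $m$. The unique step at which its low became $m$ was a record, and that record's cohort requests it. Hence every closing deep batch is requested exactly once under (U), and no other batch is.

*Requests (D).* Suppose $j$ is born at level $m_0$. At that moment all batches of levels in $(m_0,m_0+n]$ are open and have low $m_0$. Until they close, their lows equal the running minimum of $j$. A batch requested by $j$ under (D) is therefore targeted by $j$. It is not deep, because $j$ is still active.

Let this batch have level $h$, and let $(m,b)$ be the latest record. That record occurred while the batch was open, so $m\ge h-n+1$. By (11), the total request is at most

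$$\eta\,Q(m,b)\ \le\ \frac{\theta-1}{\theta-\frac12}\cdot\frac{\theta^{-h-1}}{1-\theta^{-2}}\ =\ \theta^{-h}\frac{\theta}{(\theta+1)(\theta-\frac12)}\ \le\ \theta^{-h}.$$

Thus all supply constraints hold.

*Condition (5).* By (6), when a member $j$ of a cohort requests level $h$, its expected requests from then on total $B_j\,G_{m,b}(h)/Q(m,b)$. This equals $B_j$ at $h=m+n$.

To see that $G_{m,b}$ is nonincreasing for $h\ge m+n$, put $x=\theta^h$ and $c=\theta^{m-1}$. Its term with $h'=h+i$ is

$$\frac{\theta^{-i}(x-c)}{x(\theta^ix-c)}.$$

The logarithmic derivative in $x$ is at most $1/(x-c)-2/x$, which is nonpositive since $x\ge2c$. The number of terms also falls as $h$ grows. So (5) holds at requests (U).

A request (D) at level $h$ equals $B_j$ times the conditional probability that $j$ exits downwards with maximum $h$. These events are disjoint for different $h$, and disjoint from an upward exit. Given an upward exit, the requests (U) have expected total $B_j$. So (5) also holds at requests (D). □

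**Proof of Statement 7.**

*Step 1: a scenario tree.* Let $\tau$ be the first time the walk reaches $0$. Stop the market after step $\min\{\tau,H\}$, for a fixed integer $H$. Then add a final campaign that targets and requests all open batches, with budget equal to their total supply. Removing later requests preserves (5).

There are finitely many possible batches, one for each history ending in a downward step. Give each a deadline halfway between two numbers determined by its history:

- the deadline of the last closed batch, or $0$ if there is none;
- the earliest deadline of the other open batches, or $1$ if there is none.

By induction, the deadlines of open batches increase with level and exceed those of all closed batches. So batches close in deadline order.

Make every possible batch a slot, sort the slots by deadline with ties broken arbitrarily, and append one untargeted slot. The order and supplies are now fixed in advance. In any scenario, the slots of batches that never open are targeted by nobody.

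Let $\kappa_t$ be the first step that closes a batch with slot index at least $t$, or the final step if there is none. These are bounded, nondecreasing stopping times. Let $\mathcal F_t$ be the history up to $\kappa_t$. Each campaign arrives immediately after the slot of the last batch closed before its birth, or at the start if there is none. All slots that it targets come later, and its presence is known on arrival. We thus have a scenario tree and, by Statement 6, a request schedule.

*Step 2: a cover.* Put $\lambda_j(t)=\theta^{X_{\kappa_t}}$, except that $\lambda_j=0$ for the final campaign. These are martingales by optional stopping.

Put $\gamma_t=\theta^h$ if slot $t$ is a level-$h$ batch that is open at the end, and $\gamma_t=0$ otherwise. This is $\mathcal F_t$-measurable, because the first case can occur only when $\kappa_t$ is the final step. A batch that closes is covered by $\lambda_j(t)=\theta^h$. A batch that stays open is covered by $\gamma_t$, and the final campaign targets only such batches.

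Let $\Gamma$ be the expected number of batches open at time $\tau$, and let

$$\Lambda=\mathbb E\sum_{j\text{ born at a record by }\tau}B_j\,\theta^{\text{birth level of }j}.$$

As $H\to\infty$, the cost of the cover tends to $\Gamma+\Lambda$. The value of the requests tends to $\Gamma$ plus the expected value of requests (U) and (D) made by time $\tau$. These limits follow from monotone convergence and, for open batches, from domination by the maximum of the walk.

In Steps 3 and 4, $n$ is fixed and $K\to\infty$.

*Step 3: batches.* By (6), the walk visits level $h\ge1$ before $\tau$ with probability

$$\rho_h=\min\Big\{1,\frac{\theta^K-1}{\theta^h-1}\Big\}.$$

Hence the expected maximum before $\tau$ is $\Gamma=\sum_h\rho_h=K+O(1)$.

A newly opened level-$h$ batch stays open until $\tau$ with probability $(1-q_1)/(1-q_h)$. The expected number of level-$h$ batches is therefore $\rho_h(1-q_h)/(1-q_1)$. For $1\le k<h$, each closes with low $h-k$ with probability

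$$\frac{1-q_1}{1-q_k}\cdot\frac{q_k-q_{k+1}}{1-q_{k+1}}.$$

So the expected number of such closures is $\rho_h(1-q_h)w_k$, where

$$w_k=\frac1{1-q_k}-\frac1{1-q_{k+1}}.$$

We have $\sum_{k\ge n}w_k=1$. Put $e_n=\sum_{k\ge n}q_kw_k$, and let $\mathcal D$ be the set of deep batches closed before $\tau$. Summing over $h$ and $n\le k<h$ gives

$$\mathbb E|\mathcal D|=K+o(K),\qquad \mathbb E\sum_{\mathcal D}\theta^{\text{low}-\text{level}}=e_nK+o(K).\tag{12}$$

In particular, the requests (U) are worth $K+o(K)$.

*Step 4: campaigns.* Measure levels relative to a campaign's birth level. For $1\le i\le n$, the walk reaches $i$ before $i-n$ with probability $2\theta^{-i}-1$. Per unit of $B_j\theta^{\text{birth level}}$, the expected value of the requests (D) is thus

$$d_n=\eta\sum_{i=1}^{n-1}(2-\theta^i).$$

The campaign exits upwards at $i$ exactly when the walk reaches $i-n$ before $i$, and then $i$ before $i-n-1$. Its minimum is then $i-n$. In the same units, the expectation of $B_j\theta^{\text{minimum}}\mathbf 1[\text{upward exit}]$ is

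$$u_n=\frac{1-q_1}{2-q_1}\sum_{i=1}^n(2-2\theta^{-i})\frac{\theta^i}2=\frac{1-q_1}{2-q_1}\sum_{i=1}^n(\theta^i-1).$$

These formulas concern the infinite walk. Step $\tau$ is a record at level $0$, so by (11) the campaigns active after it have total budget $O(1)$. They remain active only below level $n$. Stopping at $\tau$ therefore changes each of the two totals by $O(1)$.

Now consider a cohort that exits before $\tau$. Its minimum $m$ is at least $1$, so all its requests precede $\tau$. By (7), its total budget equals the conditional expectation of the supply it requests. Multiply by $\theta^m$ and sum over cohorts. Using (12),

$$u_n\Lambda-O(1)=\mathbb E\sum_{\mathcal D}\theta^{\text{low}-\text{level}}=e_nK+o(K).$$

Thus $\Lambda=(e_n/u_n)K+o(K)$, and the requests (D) are worth $d_n\Lambda-O(1)$.

*Step 5: the limit.* By Statement 5, every achievable ratio $r$ satisfies

$$r\le\frac{1+e_n/u_n}{2+d_ne_n/u_n}\qquad\text{for all }n\ge2.$$

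As $n\to\infty$, the three sums converge to integrals:

$$e_n\to\int_0^{1/2}\frac{z\,dz}{(1-z)^2}=1-\ln2,\qquad u_n\to\int_1^2\frac{x-1}x\,dx=1-\ln2,$$

$$d_n\to2\int_1^2\frac{2-x}x\,dx=4\ln2-2.$$

Hence $r\le2/(4\ln2)=1/\ln4$. All costs are one, and every campaign targeting a copy of a level-$h$ batch values it at $\theta^h$.

*Unit supplies and budgets.* For fixed parameters, the construction is supported on finitely many instances. Multiply all supplies and budgets by $L$, round down, and split slots and campaigns into unit copies. Dividing an integral algorithm's allocations by $L$ gives a feasible online allocation for the original instance. By integrality of bipartite matching, the integral optimum divided by $L$ tends to the original optimum as $L\to\infty$. The same upper bound follows. □
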